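\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf Rethinking AdaMomentum: The Twofold Exponential\\ Moving Average Favors Sharp Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textsc{AdaMomentum} differs from \textsc{Adam} in that its second moment term averages the squared momentum instead of the squared gradient. It was proposed on the grounds that it stays longer in flat basins. We determine which minima it favors when the gradient noise is isotropic Gaussian and the stepsize is small, working with the discrete recursions throughout. In one dimension, for every $\beta_1$ and in the limit $\beta_2\to1$, we compute the exponent of the escape time of both methods. The ratio of their costs per unit of distance climbed increases strictly with the slope, from $\sqrt{(1-\beta_1)/(1+\beta_1)}$ to $1$. Hence \textsc{AdaMomentum} leaves every basin sooner, and flat basins most of all. On explicit double wells it settles in the shallower and sharper minimum while \textsc{Adam} settles in the deeper and flatter one. In any dimension, when the momentum is accurate but a single gradient is not, the exponent of \textsc{Adam} depends only on the depth of the basin. That of \textsc{AdaMomentum} is given by an explicit action, the same for all $\beta_2$, and grows as the square root of the curvature.
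\end{abstract}

\section{Introduction}

Adam~\citep{kingma} divides an exponential moving average (EMA) of the gradient by the root of an EMA of the squared gradient. \citet{wang} proposed to feed the first average into the second, and named the resulting twofold EMA method AdaMomentum. Their premise is that the momentum estimates the true gradient better than a single sample does. They attribute the good generalization of the method to escape times: in a L\'evy-driven continuous-time model, and under a condition on the size of the noise, they argue that AdaMomentum remains in a flat basin at least as long as Adam.

Escape times of adaptive methods have mostly been studied through such surrogate models. \citet{zhou} extend the heavy-tailed model of \citet{simsekli} to Adam. \citet{xie} obtain a Kramers formula for Adam after replacing the second moment term by its expectation, and find that momentum has almost no effect on the choice of minimum. \citet{shi} apply the same approach to a variant of Adam. \citet{compagnoni} and \citet{nystrom} study stationary laws of diffusion models, and \citet{li} describe the drift of Adam along a manifold of minimizers. For discrete SGD, \citet{azizian} use the theory of \citet{fw} to identify the minima that are favored in the long run. Large deviation principles also exist for general recursive algorithms~\citep{dupuis,hult}, with rates defined implicitly. We know of no explicit escape exponent under Gaussian noise for the discrete recursion of Adam or of AdaMomentum.

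A comparison of two escape times at one stepsize says little, because either time can be raised by lowering the stepsize. What survives retuning is the order in which a method ranks different basins. This leads us to ask:

\medskip
\textit{When Adam and AdaMomentum rank two basins differently, which of them picks the flatter one?}
\medskip

For Gaussian noise the answer is Adam. We compute the one-dimensional escape exponents of both methods (Theorem~\ref{thm:law}) and prove that the twofold EMA shifts the preference toward steep basins, for every $\beta_1>0$ and every noise level (Theorem~\ref{thm:compare} and Corollary~\ref{cor:wells}). We then find both exponents in arbitrary dimension, in the regime described by the premise of AdaMomentum (Theorem~\ref{thm:dim}). The existence of an exponent follows by standard methods. Our contribution is to evaluate and compare the exponents, which requires tracking the rare fluctuations of the second moment term.

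\paragraph{Notation} The parameter is $\theta\in\RR^d$, the loss is $f$ and the stepsize is $\alpha$. Squares, roots and quotients of vectors are taken coordinatewise, and $\KL$ denotes relative entropy. We put $\rho_\beta=(1-\beta)/(1+\beta)$, the factor by which an EMA with decay $\beta$ reduces the variance of independent inputs, and $\rho=\rho_{\beta_1}$.

\section{Algorithms}

\paragraph{Preliminaries \& Motivation} Starting from $m_0=v_0=0$, both methods iterate
\begin{equation}\label{eq:alg}
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)k_t^2,\\
s_t=\sqrt{v_t+\delta^2},\qquad u_t=m_t/s_t,\qquad \theta_t=\theta_{t-1}-\alpha u_t .
\end{gathered}
\end{equation}
Here $k_t=g_t$ for Adam and $k_t=m_t$ for AdaMomentum. The damping $\delta>0$ corresponds to $\sqrt{\epsilon/(1-\beta_2)}$ in \citet{wang}. We omit the debiasing factors and damp both methods alike, so that they differ only in $k_t$. For AdaMomentum we allow all $\beta_1,\beta_2\in[0,1)$. For Adam we require $\beta_1\le\beta_2$.

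The following heuristic suggests why $k_t$ matters. Take unit noise and a slope $z>0$. To climb, the sampled gradients must have a reversed mean $-\nu$ for a long time, which costs $(z+\nu)^2/2$ per step in log-probability. The resulting speed is about $\nu/\sqrt{\nu^2+\Var k}$. For Adam $\Var k=1$, so for small $z$ the best choice is $\nu=z$, and the cost per unit distance is $2z$. For AdaMomentum $\Var k=\rho$, so a very small reversal gives almost full speed. If $\sqrt\rho\ll z$, the noise only has to cancel the slope, at cost $z^2/2$. A linear cost integrates to the depth of the basin, whereas a quadratic cost makes gentle walls cheap. Table~\ref{tab} records the outcome.

\begin{table}[t]
\centering
\caption{Leading order of $\lim_{\alpha\to0}\alpha\log\EE\Gamma$ for a basin of depth $\Delta$, in the regime $\sigma\to\infty$, $\sigma\sqrt\rho+\delta\to0$ of Theorem~\ref{thm:dim}. The integral is over the cheaper wall.}\label{tab}
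\medskip
\begin{tabular}{lccc}
\toprule
Optimizer & $k_t$ & $d=1$ & $f=\frac12\sum_i\kappa_i\theta_i^2$\\
\midrule
Adam & $g_t$ & $2\Delta/\sigma$ & $2\Delta/\sigma$\\[2pt]
AdaMomentum & $m_t$ & $\frac1{2\sigma^2}\int f'(\theta)^2\,d\theta$ & $\frac{\sqrt2}{3\sigma^2}\,\Delta^{3/2}\big(\sum_i\kappa_i^{-1}\big)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Noise and Basins} We work under the following assumption throughout.

\begin{assumption}\label{asp}
The gradient $\nabla f$ is Lipschitz and $\|\nabla f\|_\infty\le G$. The stochastic gradient is $g_t=\nabla f(\theta_{t-1})+\sigma\xi_t$, where $\sigma>0$ and the $\xi_t$ are independent $N(0,I_d)$ vectors.
\end{assumption}

The Gaussian is the only member of the stable family used by \citet{wang} that has a finite variance, and their comparison of the two methods uses that variance.

\begin{definition}[\bf Basin \& Escape Time]
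A basin of depth $\Delta$ is a bounded connected component $\Omega$ of $\{f<f(\theta^*)+\Delta\}$ such that $\theta^*\in\Omega$ is the only critical point in $\overline\Omega$. Its escape time is $\Gamma=\inf\{t:\theta_t\notin\Omega\}$, for $\theta_0=\theta^*$.
\end{definition}

\section{Which Minima Does AdaMomentum Favor?}\label{sec:which}

\subsection{Escape Is Governed by a Barrier}\label{sec:barrier}

\begin{definition}[\bf Action \& Barrier]
A \emph{gradient law} $Q$ is the law of a stationary real sequence $(g_t)_{t\in\mathbb Z}$ with finite variance. Running \eqref{eq:alg} from the infinite past defines stationary sequences $m_t,v_t,s_t,u_t$. Let $P_\mu$ be the law of independent $N(\mu,\sigma^2)$ variables. The \emph{velocity} of $Q$ and its \emph{cost} at slope $\mu$ are
\[
w(Q)=-\EE_Qu_0,\qquad h_\mu(Q)=\sup_n\tfrac1n\KL\big(Q|_{[1,n]}\,\big\|\,P_\mu|_{[1,n]}\big).
\]
Put $\cL(\mu,w)=\inf\{h_\mu(Q):w(Q)=w\}$. The \emph{action} of a Lipschitz path $\gamma:[0,\tau]\to\RR^d$ is $\cA(\gamma)=\int_0^\tau\sum_i\cL(\partial_if(\gamma),\dot\gamma_i)\,dt$. The \emph{barrier} $V$ is the infimum of $\cA$ over paths of any duration from $\theta^*$ to $\Omega^c$.
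\end{definition}

\begin{proposition}\label{prop:escape}
Fix either method, a basin, and $\beta_1,\beta_2,\delta,\sigma$. As $\alpha\to0$, we have $\alpha\log\EE\Gamma\to V$, and $\alpha\log\Gamma\to V$ in probability.
\end{proposition}

This is a statement of Freidlin--Wentzell type. Since the noise in $(m_t,v_t)$ is degenerate and unbounded, we give a direct proof in Appendix~\ref{app:barrier}, by the entropy method of \citet{de}.

\subsection{AdaMomentum Leaves Flat Basins Sooner}

For $\beta\in[0,1)$, $y\ge1$ and $z>0$, define
\begin{align}
F_\beta(y)&=\int_1^y\frac{dx}{\sqrt{x(x+c_\beta)}},\qquad c_\beta=\frac{4\beta}{(1-\beta)^2},\nonumber\\
\lambda_\beta(z)&=\min_{\nu>0,\;y\ge1}\ \frac12\Big[(z+\nu)^2+F_\beta(y)-(y-1)F_\beta'(y)\Big]\sqrt{1+\frac{F_\beta'(y)}{\nu^2}}.\label{eq:lambda}
\end{align}
The choice $y=1$ gives the heuristic above. A larger $y$ describes noise that is also unusually quiet, which shrinks $v_t$ and speeds up the climb.

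\begin{theorem}\label{thm:law}
Let $d=1$ and $\Omega=(\theta_-,\theta_+)$, and fix $\beta_1$ and $\sigma$. Put $\beta=0$ for Adam and $\beta=\beta_1$ for AdaMomentum. Then
\[
\lim_{(\beta_2,\delta)\to(1,0)}\ \lim_{\alpha\to0}\ \alpha\log\EE\Gamma=\min_\pm\left|\int_{\theta^*}^{\theta_\pm}\lambda_\beta\!\left(\frac{|f'(\theta)|}{\sigma}\right)d\theta\right|.
\]
\end{theorem}

Thus the momentum in the numerator has no effect on the exponent. The momentum in the denominator acts as follows.

\begin{theorem}\label{thm:compare}
For every $\beta\in(0,1)$, the ratio $\lambda_\beta(z)/\lambda_0(z)$ is strictly increasing in $z$. It tends to $\sqrt{\rho_\beta}$ as $z\to0$ and to $1$ as $z\to\infty$. For every $\beta\in[0,1)$,
\[
\lambda_\beta(z)=2\sqrt{\rho_\beta}\,z\left(1+\frac{\beta}{1-\beta^2}z^2+O(z^4)\right)\quad(z\to0),\qquad \lambda_\beta(z)\sim\frac{z^2}2\quad(z\to\infty).
\]
\end{theorem}

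For Adam the cubic term vanishes, so its exponent is nearly proportional to the depth. For instance, $\lambda_0(1)\approx2.04$ against a linear term of $2$, while $\lambda_{0.9}(1)\approx0.89$ against a linear term of $0.46$. Replacing $v_t$ by its expectation would give $2z\sqrt{\rho_\beta+z^2}$ instead. That formula has the wrong cubic term and is four times too large on steep walls.

For $\beta_2$ near $1$ and small $\delta$, the two theorems show that $\EE\Gamma^{(\textsc{AdaMomentum})}/\EE\Gamma^{(\textsc{Adam})}$ is exponentially small in $1/\alpha$. This is the reverse of the inequality in \citet{wang}. Their statement assumes that the noise variance is at most $\beta_1\EE m_{t-1}^2/(2-\beta_1)$. The assumption fails when the gradient is pure noise, as it is at a minimum, since then $\EE m_t^2\le\rho\sigma^2$.

\subsection{AdaMomentum Settles in Sharper Minima}

Consider two wells with a common profile, widths $W_1,W_2$ and slopes $0<z_1<z_2$. Precisely, let $\phi\ge0$ be Lipschitz on $[0,1]$ and vanish exactly at the endpoints, and let
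\[
f'(\theta)=\sigma z_1\phi(-\theta/W_1)\ \text{ on }[-W_1,0],\qquad f'(\theta)=-\sigma z_2\phi(\theta/W_2)\ \text{ on }[0,W_2].
\]
Suppose that $f$ has no further critical points and tends to infinity with $|\theta|$. We call $\{\theta<0\}$ the gentle well and $\{\theta>0\}$ the steep well. A method \emph{selects} a well if there is $c>0$ such that, for every $\theta_0$, the iterate at time $\lfloor e^{c/\alpha}\rfloor$ lies in that well with probability tending to one as $\alpha\to0$.

\begin{corollary}\label{cor:wells}
Let $\beta_1>0$, let $\beta$ be as in Theorem~\ref{thm:law}, and put $R_\beta=\int_0^1\lambda_\beta(z_2\phi)\big/\int_0^1\lambda_\beta(z_1\phi)$. For $(\beta_2,\delta)$ close enough to $(1,0)$, the method selects the gentle well if $W_1/W_2>R_\beta$ and the steep well if $W_1/W_2<R_\beta$. Moreover,
\[
z_2/z_1<R_0<R_{\beta_1}<(z_2/z_1)^2 .
\]
\end{corollary}

The two methods therefore disagree when $R_0<W_1/W_2<R_{\beta_1}$. In this range the gentle well is also the wider and the deeper one. Adam selects it, and AdaMomentum selects the sharp minimum with the higher loss. The opposite disagreement does not occur in this family. Appendix~\ref{app:one} contains the proofs of both theorems and of the corollary.

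\section{Escape Analysis in Arbitrary Dimension}\label{sec:dim}

The momentum has standard deviation $\sigma\sqrt\rho$ and the raw gradient has standard deviation $\sigma$. We now fix $f$ and $\Omega$ and let the first be small, while the second may be large. Define
\[
\cA_*(\gamma)=\frac14\int_0^\tau\sum_{i=1}^d\big(\partial_if(\gamma)\big)^2\Big(1+\operatorname{sign}\big(\partial_if(\gamma)\big)\,\dot\gamma_i\Big)\,dt,
\]
and let $V_*$ be its infimum over paths from $\theta^*$ to $\Omega^c$ with $\|\dot\gamma\|_\infty\le1$.

\begin{theorem}\label{thm:dim}
Let $\sigma,\beta_1,\beta_2,\delta$ vary in any way such that $\sigma\sqrt\rho+\delta\to0$.
\begin{enumerate}
\item[(a)] The barrier of AdaMomentum satisfies $\sigma^2V\to V_*$, uniformly in $\beta_2\in[0,1)$.
\item[(b)] If also $\sigma\to\infty$, the barrier of Adam satisfies $\sigma V\to2\Delta$, uniformly in $\beta_2\in[\beta_1,1)$.
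\end{enumerate}
\end{theorem}

No convexity or separability of $f$ is needed. Part (a) includes $\beta_2=0$, which is sign descent with momentum. Its uniformity in $\beta_2$ comes from the sum-of-squares identity \eqref{eq:sos}, which shows that the noise gains nothing by exploiting the memory of $v_t$.

\begin{corollary}\label{cor:dim}
Replacing $f(\theta)$ by $f(c\theta)$ and $\Omega$ by $\Omega/c$, with $c>0$, multiplies $V_*$ by $c$. If $2\kappa(f-f(\theta^*))\le\|\nabla f\|_2^2\le2L(f-f(\theta^*))$ on $\Omega$, then
\[
\frac{\sqrt{2\kappa}}{3d}\,\Delta^{3/2}\le V_*\le\frac{\sqrt{2L}}3\,\Delta^{3/2}.
\]
If $f=\frac12\sum_i\kappa_i\theta_i^2$ on $\Omega$, then $V_*=\frac{\sqrt2}3\Delta^{3/2}\big(\sum_i\kappa_i^{-1}\big)^{-1/2}$.
\end{corollary}

In this regime, halving the width of a basin at fixed depth doubles the exponent of AdaMomentum and leaves that of Adam unchanged. By the last formula, a single flat coordinate is enough to make $V_*$ small. See Appendix~\ref{app:dim} for the proofs.

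\section{Conclusion}

We computed the escape exponents of Adam and AdaMomentum under Gaussian noise. The twofold EMA {\bf 1)} shortens the stay in a basin, {\bf 2)} shortens it most in flat basins, and {\bf 3)} can make a sharp minimum win over a flatter one of lower loss. The results take $\alpha\to0$ first and assume isotropic noise of constant size. They do not cover heavy tails, or noise that grows with the curvature, which works against sharp minima~\citep{xie}. They do not dispute the test accuracies reported for AdaMomentum, but they show that the twofold EMA does not by itself produce a preference for flat minima.

\appendix

\section{Technical details of Subsection~\ref{sec:barrier}}\label{app:barrier}

\subsection{Preliminaries}

Write $a=1-\beta_1$ and $b=1-\beta_2$. Under a gradient law we drop the time index $0$, and $\|X\|$ without a subscript means $(\EE X^2)^{1/2}$. In this appendix constants may depend on everything except $\alpha$.

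The specific entropy $h_\mu$ is lower semicontinuous under weak convergence. It is also affine: the cost of a mixture of stationary laws is the same mixture of their costs~\citep[Section~5.4]{ds}. Since $w(Q)$ is linear in $Q$, the function $\cL(\mu,\cdot)$ is convex.

For a law $\pi$ on $\RR^n$ with mean $\bar\pi$, the entropy $\KL(\pi\|N(x,\sigma^2I))$ equals $\|\bar\pi-x\|_2^2/(2\sigma^2)$ plus a nonnegative term that does not depend on $x$. Hence, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:shift}
\KL\big(\pi\|N(x,\sigma^2I)\big)\le(1+\varepsilon)\,\KL\big(\pi\|N(x',\sigma^2I)\big)+\frac{\|x-x'\|_2^2}{\varepsilon\sigma^2}.
\end{equation}
The same inequality follows for $h_\mu$ and $\cL(\mu,w)$ as functions of $\mu$.

\subsection{Useful lemmas}

The first lemma is a weighted, stationary relative of the bound on Adam's average update in \citet{xieli}.

\begin{lemma}\label{lem:balance}
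We always have $|u_t|\le b^{-1/2}$. Under any gradient law, $\EE[m^2\psi(v)]\le\EE[v\psi(v)]$ for every bounded nonincreasing $\psi\ge0$. In particular, $\EE u^2\le1$.
\end{lemma}

\begin{proof}
For AdaMomentum, $m_0^2=v_0+\frac{\beta_2}{b}(v_0-v_{-1})$. For Adam, Jensen's inequality and $bg_t^2=v_t-\beta_2v_{t-1}$ give
\[
m_0^2\le a\sum_{j\ge0}\beta_1^jg_{-j}^2=v_0+\frac{a(\beta_2-\beta_1)}b\sum_{j\ge1}\beta_1^{j-1}(v_0-v_{-j}).
\]
In both cases $m_0^2\le v_0/b$. A primitive $\Psi$ of $\psi$ is concave, so $(v_0-v_{-j})\psi(v_0)\le\Psi(v_0)-\Psi(v_{-j})$, and the right side has mean zero. For the last claim take $\psi(v)=1/(v+\delta^2)$.
\end{proof}

\begin{lemma}\label{lem:memory}
If two scalar runs receive the same inputs $g_1,g_2,\dots$, one from the state $(m_0,v_0)$ and one from $(0,0)$, then $\sum_{t\ge1}|u_t-u_t'|\le C(|m_0|+\sqrt{v_0})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:balance},
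\begin{equation}\label{eq:lip}
|u_t-u'_t|\le\big(|m_t-m'_t|+b^{-1/2}|s_t-s'_t|\big)/\delta .
\end{equation}
Here $|m_t-m_t'|=\beta_1^t|m_0|$, and the triangle inequality gives $|s_t-s_t'|^2\le\beta_2^tv_0+b\sum_{j=1}^t\beta_2^{t-j}\beta_1^{2j}m_0^2$. Both bounds decay geometrically.
\end{proof}

\begin{lemma}\label{lem:couple}
Every gradient law $Q$ has a jointly stationary coupling $(g,g')$ with $P_\mu$ such that $\|g-g'\|^2\le2\sigma^2h_\mu(Q)$. For any jointly stationary pair, $\|m-m'\|$ and $\|s-s'\|$ are at most $\|g-g'\|$.
\end{lemma}

\begin{proof}
The inequality $W_2^2\le2\sigma^2\KL$ of \citet{talagrand} couples $n$ consecutive terms with total mean squared distance at most $2\sigma^2nh_\mu(Q)$. Move the origin to a uniformly chosen index and take a weak limit as $n\to\infty$. The second claim holds because an EMA is a contraction in $L^2$ and $|s-s'|^2\le b\sum_j\beta_2^j(k_{-j}-k'_{-j})^2$.
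\end{proof}

\begin{lemma}\label{lem:drift}
There are $c_1,c_2,\chi>0$ such that, for $|\mu|\le G$:
\begin{enumerate}
\item[(i)] $\mu\,w(P_\mu)\le-\chi\mu^2$. Hence the flow $\dot\gamma_i=w(P_{\partial_if(\gamma)})$ has zero action and decreases $f$ at rate at least $\chi\|\nabla f\|_2^2$.
\item[(ii)] $\cL(\mu,w)\ge c_1\mu w+c_2\mu^2$ for all $w$.
\item[(iii)] Any two points at distance $r$ are joined by a path of action $O(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry $w(P_0)=0$. Put $\bar k=b\sum_j\beta_2^jk_{-j}$, so that $\bar k^2\le v$ and $m\bar k\le(m^2+v)/2$. Lemma~\ref{lem:balance} with $\psi=s^{-3}$ gives
\[
-\frac{d}{d\mu}w(P_\mu)=\EE\left[\frac1s-\frac{m\bar k}{s^3}\right]\ge\EE\frac{s^2-v}{s^3}\ge\frac{\delta^2}{(\mu^2+\sigma^2+\delta^2)^{3/2}},
\]
which proves (i). Lemma~\ref{lem:couple} and \eqref{eq:lip} give $|w(Q)-w(P_\mu)|\le C\sqrt{h_\mu(Q)}$. Thus $\mu w(Q)\le-\chi\mu^2/2+C^2h_\mu(Q)/(2\chi)$, which is (ii). Mixtures of $P_1$ and $P_{-1}$ produce all small velocities at bounded cost, which gives (iii).
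\end{proof}

\subsection{Proof of Proposition~\ref{prop:escape}}

We prove the two bounds in a form that also serves for Corollary~\ref{cor:wells}.

\begin{lemma}\label{lem:stay}
Let $U$ be bounded and open, and let the compact set $K\subset U$ contain all critical points in $\overline U$. Let $c>0$ be less than the infimum of $\cA$ over paths from $K$ to $U^c$. There is $r>0$ such that, with probability tending to one, the iterates make no passage from the $r$-neighborhood of $K$ to $U^c$ by time $e^{c/\alpha}$.
\end{lemma}

\begin{proof}
Choose $c<c'<c''$ below the infimum. By Lemma~\ref{lem:drift}(iii), for small $r$ every path from within $2r$ of $K$ to within $r$ of $U^c$ has action above $c''$. Let $D$ be the compact set of points within $r/2$ of $\overline U$ and at distance at least $r/2$ from $K$. For small $r$ it contains no critical point. By Lemma~\ref{lem:drift}(ii), there is $\tau$ such that every path that stays in $D$ for time $\tau$ has action above $c''$.

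Fix a large integer $J$ and let $n=\lceil\tau/(J\alpha)\rceil$. Call the window $(\theta_{t+l})_{0\le l\le Jn}$ \emph{costly} if no path with $\cA(\gamma)\le c''$ satisfies $\|\theta_{t+l}-\gamma(\alpha l)\|_2\le r/4$ for all $l$. For small $\alpha$, a passage produces a costly window, beginning at its last visit to the neighborhood of $K$. It suffices to rule out costly windows with $t\le e^{c/\alpha}$ and $\theta_t\in\overline U$.

Let $\mathcal G$ be the event that $\|g_t\|_\infty\le R/\sqrt\alpha$ for all $t\le e^{c'/\alpha}$. For large $R$ its probability tends to one. The steps are $O(\alpha)$, so the possible values of $(\theta_t,\theta_{t+n},\dots,\theta_{t+Jn})$ can be split into cells of diameter $1/J$ whose number does not depend on $\alpha$. For each $t$ and each cell, let $E$ be the intersection of $\mathcal G$ with the event that this cell occurs. The events with $\PP(E)<e^{-c'/\alpha}$ have total probability $O(e^{(c-c')/\alpha})$. We show that on any other $E$ the window is not costly.

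Put $\QQ=\PP(\cdot\,|\,E)$, $x_j=\EE_\QQ\theta_{t+jn}$ and $\mu_j=\nabla f(x_j)$. Then $\KL(\QQ\|\PP)\le c'/\alpha$. On $E$, the iterates of the $j$-th block of $n$ steps are within $O(1/J)$ of $x_j$. Let $\pi_{j,i}$ be the $\QQ$-law of the $i$-th coordinates of the gradients in that block. Expand $\KL(\QQ\|\PP)$ by the chain rule and apply \eqref{eq:shift} at each step. Convexity of relative entropy and its superadditivity over product measures then give
\[
\alpha\sum_{j,i}\KL\big(\pi_{j,i}\,\big\|\,P_{\mu_{j,i}}|_{[1,n]}\big)\le(1+\varepsilon)c'+O\big(1/(\varepsilon J^2)\big).
\]
Concatenate independent samples from $\pi_{j,i}$ and apply a uniform random shift. This is a gradient law $Q_{j,i}$ whose cost at slope $\mu_{j,i}$ is at most $1/n$ times the corresponding entropy above. All its inputs are $O(\alpha^{-1/2})$, so Lemma~\ref{lem:memory} gives
\[
\alpha n\,w(Q_{j,i})=x_{j+1,i}-x_{j,i}+O(\sqrt\alpha).
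\]
The polygon $\gamma$ that starts at $x_0$ and has velocities $w(Q_{j,i})$ is therefore within $O(1/J+J\sqrt\alpha)$ of the window on $E$. By \eqref{eq:shift} again, $\cA(\gamma)\le(1+\varepsilon)^2c'+O(1/(\varepsilon J^2))+o(1)$. This is below $c''$ if we take $\varepsilon$ small and then $J$ large.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $K$ be compact and $O$ open. Suppose that each $x\in K$ is joined to $O$ by a path of action less than $c$. Then the first time $T$ at which $\theta_t\in O\cup K^c$ satisfies $\limsup_{\alpha\to0}\alpha\log\EE T\le c$.
\end{lemma}

\begin{proof}
Put $Y_t=\|m_t\|_2^2/a+\|v_t\|_1/(2b)$ and $B=\frac32d(G^2+\sigma^2)$. Since $m_t^2\le\beta_1m_{t-1}^2+ag_t^2$ and $k_t^2\le m_{t-1}^2+g_t^2$,
\begin{equation}\label{eq:Y}
\EE[Y_{t+1}-Y_t\mid g_1,\dots,g_t]\le B-\tfrac12\big(\|m_t\|_2^2+\|v_t\|_1\big).
\end{equation}
Call the state \emph{calm} if $\|m_t\|_2^2+\|v_t\|_1\le4B$. We claim that, from a calm state with $\theta_t\in K$, the set $O$ is reached within $C/\alpha$ steps with probability at least $e^{-c/\alpha}$. By compactness it is enough to treat $\theta_t$ near a fixed $x$.

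By Jensen's inequality and \eqref{eq:shift}, the path from $x$ can be replaced by a polygon with arbitrarily short edges, with the following property. Let $\tau_j$ be the duration of edge $j$ and $\mu_j$ the gradient at its first vertex. Its velocities are those of laws $Q_{j,i}$ with $\sum_{j,i}\tau_jh_{\mu_{j,i}}(Q_{j,i})\le c'$, for a fixed $c'<c$. Define a law $\QQ$ of the coming gradients: during edge $j$, coordinate $i$ receives independent blocks distributed as $Q_{j,i}|_{[1,n]}$.

By Lemma~\ref{lem:memory}, resetting $(m,v)$ to zero before each block changes the trajectory by $O(1/n)$ in expected supremum norm. It also makes the block displacements independent, with means $\alpha(nw(Q_{j,i})+O(1))$. By the law of large numbers, the iterates follow the polygon, translated by $\theta_t-x$, in $\QQ$-probability as $\alpha\to0$ and then $n\to\infty$. Thus the event $E$ of reaching $O$ has $\QQ(E)$ as close to one as we wish. Since $\nabla f$ is bounded and Lipschitz, the chain rule and \eqref{eq:shift} give $\alpha\KL(\QQ\|\PP)\le(c+c')/2$ when the edges are short and $\theta_t$ is near $x$. The claim follows from the entropy inequality $\log\PP(E)\ge-(\KL(\QQ\|\PP)+\log2)/\QQ(E)$.

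Start an attempt of $C/\alpha$ steps whenever the state is calm and no attempt is running. The expected number of attempts before $T$ is at most $e^{c/\alpha}$. The drift \eqref{eq:Y} is at most $B$ during attempts and at most $-B$ outside them. Since $Y_t\ge0=Y_0$, optional stopping shows that the expected time outside attempts is at most the expected time inside them. Hence $\EE T\le2(C/\alpha)e^{c/\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
Lemma~\ref{lem:stay} with $K=\{\theta^*\}$ and $U=\Omega$ gives $\PP(\Gamma>e^{c/\alpha})\to1$ for every $0<c<V$. From any point of $\overline\Omega$, follow the flow of Lemma~\ref{lem:drift}(i) until it is near $\theta^*$, move to $\theta^*$, follow a nearly optimal path to $\partial\Omega$, and step outside. The action is arbitrarily close to $V$. Lemma~\ref{lem:hit} with $K=\overline\Omega$ and $O=K^c$ gives $\limsup\alpha\log\EE\Gamma\le V$. Markov's inequality completes the proof.
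\end{proof}

\section{Proofs of the one-dimensional results in Section~\ref{sec:which}}\label{app:one}

Dividing $f$ and $\delta$ by $\sigma$, we may take $\sigma=1$. We write $F=F_\beta$.

\subsection{Proof of Theorem~\ref{thm:law}}

\paragraph{Step 1: reduction to one slope.} For fixed hyperparameters let $\lambda(z)=\inf\{h_z(Q)/w(Q):w(Q)>0\}$. This is bounded for bounded $z$, as the choice $Q=P_{-1}$ shows. By symmetry, $\cL(\mu,w)\ge\lambda(|\mu|)\operatorname{sign}(\mu)w$. So climbing a wall costs at least $\int\lambda(|f'|)\,d\theta$.

Conversely, $\lambda$ is an infimum of continuous functions of $z$, hence the infimum of a countable subfamily. At each position use the best of the first $N$ laws of this subfamily. The action of the resulting path decreases to $\int\lambda(|f'|)\,d\theta$ as $N\to\infty$. Therefore
\begin{equation}\label{eq:V1}
V=\min_\pm\Big|\int_{\theta^*}^{\theta_\pm}\lambda(|f'|)\,d\theta\Big|.
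\end{equation}
It remains to show that $\lambda(z)\to\lambda_\beta(z)$ for $z>0$, with a locally uniform bound.

\paragraph{Step 2: a Gaussian extremal problem.} We claim that
\begin{equation}\label{eq:extremal}
\lambda_\beta(z)=\inf\left\{\frac{h_z(Q)\sqrt{\EE_Qk^2}}{-\EE_Qg}\ :\ \EE_Qg<0\right\}.
\end{equation}
The computation is the one behind large deviations of Gaussian quadratic forms~\citep{bryc}. Let $\langle\cdot\rangle$ be the average over frequencies $\omega\in[0,2\pi]$, and let $\varphi(\omega)=(1-\beta)^2/|1-\beta e^{i\omega}|^2$ be the squared gain of the filter $g\mapsto k$. The formula $\langle(X-Y\cos\omega)^{-1}\rangle=(X^2-Y^2)^{-1/2}$ gives
\[
\left\langle\frac{\varphi}{1+(y-1)\varphi}\right\rangle=\frac1{\sqrt{y(y+c_\beta)}}=F'(y),\qquad\text{so}\qquad F(y)=\big\langle\log(1+(y-1)\varphi)\big\rangle.
\]
Suppose that $Q$ has mean $-\nu$ and that the absolutely continuous part of its spectrum has density $S$. Gaussian laws maximize entropy for a given covariance, so the Kolmogorov--Szeg\H{o} formula gives
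\[
2h_z(Q)\ge(z+\nu)^2+\langle S-1-\log S\rangle,\qquad \Var k\ge\langle\varphi S\rangle,
\]
with equality for a Gaussian law with spectral density $S$. Let $Q_{\nu,y}$ be the Gaussian law with $S=1/(1+(y-1)\varphi)$. It has $\Var k=F'(y)$, and its quotient in \eqref{eq:extremal} is the expression minimized in \eqref{eq:lambda}.

For general $Q$, apply $x-1\ge\log x$ to $x=S(1+(y-1)\varphi)$. This yields, for all $y\ge1$,
\[
2h_z(Q)\ge(z+\nu)^2+F(y)-(y-1)\Var k.
\]
The function $F'$ decreases from $\rho_\beta$ to $0$. If $0<\Var k<\rho_\beta$, choose $y$ with $F'(y)=\Var k$. If $\Var k\ge\rho_\beta$, choose $y=1$. In both cases $Q_{\nu,y}$ has no larger cost and no larger $\EE k^2$ than $Q$. If $\Var k=0$ the cost is infinite. This proves \eqref{eq:extremal}.

\paragraph{Step 3: upper bound.} The law $Q_{\nu,y}$ is ergodic, so $v\to\EE k^2$ in probability as $\beta_2\to1$. Since $\EE u^2\le1$, we get $w(Q_{\nu,y})\to\nu/\sqrt{\EE k^2}$. Hence $\limsup\lambda(z)\le\lambda_\beta(z)$. Any fixed $(\nu,y)$ gives the locally uniform bound.

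\paragraph{Step 4: lower bound.} Take $(\beta_2,\delta)\to(1,0)$ along a sequence, and laws $Q_n$ with $w(Q_n)>0$ and $h_z(Q_n)/w(Q_n)\to\Lambda:=\liminf\lambda(z)$. As $w\le1$, the costs are bounded. By Lemma~\ref{lem:couple}, so are $\EE g^2$ and $\EE v_0=\EE k^2$. Along a subsequence, $((g_t),v_0)$ converges in law to a pair $((g_t),v)$. The variables $m$ and $k$ converge jointly with it, because their defining series converge in $L^2$ uniformly in $n$.

We have $\EE|v_0-v_{-1}|\le2b\,\EE k^2\to0$. So the conditional law $Q^v$ of $(g_t)$ given $v$ is stationary. Denote its mean by $-\nu(v)$.

Let $\psi\ge0$ be continuous with compact support in $[0,\infty)$, and let $\Psi$ be a primitive. The variable
\[
\frac{\Psi(v_0)-\Psi(v_{-1})}b=(k^2-v_{-1})\int_0^1\psi\big(v_{-1}+x(v_0-v_{-1})\big)\,dx
\]
has mean zero under $Q_n$. It is bounded below uniformly in $n$, because $v_0\ge v_{-1}/2$. Fatou's lemma gives $\EE[(k^2-v)\psi(v)]\le0$ in the limit, that is, $\EE[k^2\mid v]\le v$. The limit law has finite cost, so $v>0$ almost surely. Since $\EE u^2\le1$, it follows that $w(Q_n)\to\bar w:=\EE[\nu(v)/\sqrt v]$, and $\bar w\ge0$.

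Lower semicontinuity, affinity and \eqref{eq:extremal} now give
\[
\Lambda\bar w\ge\EE\,h_z(Q^v)\ge\lambda_\beta(z)\,\EE\frac{\max(\nu(v),0)}{\sqrt v}\ge\lambda_\beta(z)\,\bar w .
\]
If $\bar w=0$, then $Q^v=P_z$ almost surely. This forces $\nu(v)=-z$ and $\bar w<0$, a contradiction. So $\Lambda\ge\lambda_\beta(z)$. Dominated convergence in \eqref{eq:V1} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:compare}}

\paragraph{Step 1: optimality conditions.} The objective in \eqref{eq:lambda} tends to infinity as $(\nu,y)$ leaves the compact subsets of $(0,\infty)\times[1,\infty)$. Its $y$-derivative at $y=1$ is negative. So the minimum is attained, and $y>1$ at every minimizer. Put
\[
A=(y-1)F'(y),\qquad q=F(y)/A>1,\qquad N=(z+\nu)^2+F(y)-A .
\]
Setting the derivatives in $y$ and $\nu$ to zero gives $N=2(y-1)(\nu^2+F'(y))$ and $\nu(z+\nu)=A$. Define $p>0$ by $z=\nu pq$. Then $A=\nu^2(1+pq)$ and $N=\nu^2(1+pq)(1+p)q=2\nu^2(y+pq)$. Therefore
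\begin{equation}\label{eq:foc}
q^2p(p+1)-q(p-1)=2y,\qquad z^2=A\,\frac{(pq)^2}{1+pq}.
\end{equation}
The left side of the first equation increases strictly in $p>0$ and in $q\ge1$.

Since $0\le\partial_z\log N\le2/z$, the function $\log\lambda_\beta$ is locally Lipschitz. Wherever it is differentiable, its elasticity is
\begin{equation}\label{eq:elastic}
e_\beta(z):=\frac{z\lambda_\beta'(z)}{\lambda_\beta(z)}=\frac{2z(z+\nu)}N=\frac{2p}{1+p}.
\end{equation}

\paragraph{Step 2: the case of Adam.} For $\beta=0$ we have $A_0(y)=1-1/y$ and $q_0(y)=y\log y/(y-1)$, and both increase with $y$. Let $p_0(y)$ solve the first equation in \eqref{eq:foc} with $q=q_0(y)$. We claim that $p_0>1$ and that $p_0$ increases strictly.

Put $y=e^{2\ell}$ and $Z=\sinh(\ell)/\ell>1$. Then $q=e^\ell/Z\ge2\ell$, and the equation reads
\[
p(p+1)-(p-1)/q=2Z^2 .
\]
The left side equals $2$ at $p=1$, so $p>1$. Then $2Z^2\ge p^2+1\ge2p$. Let $\zeta=(\log Z)'>0$, where primes denote derivatives in $\ell$. The function $\log Z$ is convex and vanishes at $0$, so
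\[
p-1\le Z^2-1\le2Z^2\log Z\le2Z^2\ell\zeta .
\]
Differentiating the equation and using $q'/q=1-\zeta$, we get
\[
(2p+1-1/q)\,p'=4Z^2\zeta-(p-1)(1-\zeta)/q\ge3Z^2\zeta>0 .
\]
This proves the claim. By \eqref{eq:foc}, $z$ also increases strictly with $y$. Hence $e_0$ is increasing and larger than $1$.

\paragraph{Step 3: comparison.} Let $\beta>0$. For $y>1$ we have $A_\beta(y)<A_0(y)$, and
\[
q_\beta(y)=\frac1{y-1}\int_1^y\sqrt{\frac{y(y+c_\beta)}{x(x+c_\beta)}}\,dx<q_0(y).
\]
Fix $z$. Let $(y,p)$ come from a minimizer for $\beta$, and let $y_0$ come from the minimizer for Adam. Since $q_\beta(y)<q_0(y)$, the first equation in \eqref{eq:foc} gives $p>p_0(y)$.

Suppose that $p\le p_0(y_0)$. Then $y<y_0$ by Step~2. Hence $A_\beta(y)<A_0(y_0)$ and $p\,q_\beta(y)<p_0(y_0)q_0(y_0)$. The second equation in \eqref{eq:foc} now gives $z^2<z^2$, which is absurd. So $p>p_0(y_0)$, and \eqref{eq:elastic} yields
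\begin{equation}\label{eq:order}
1<e_0<e_\beta<2\quad\text{almost everywhere.}
\end{equation}
Thus $\lambda_\beta/\lambda_0$ is strictly increasing.

\paragraph{Step 4: asymptotics.} Clearly $\lambda_\beta(z)\ge z^2/2$, and the choice $y=1$, $\nu=\sqrt z$ gives $\lambda_\beta(z)\sim z^2/2$ at infinity.

Now let $z\to0$. Since $pq>1$, we have $A\le2z^2$, so $x:=y-1\to0$. From $F'(1)=\rho_\beta$ and $-F''(1)/F'(1)=(1+\rho_\beta^2)/2$ we get $q=1+(1+\rho_\beta^2)x/4+O(x^2)$. Then \eqref{eq:foc} gives
\[
p=1+\tfrac12(1-\rho_\beta^2)x+O(x^2),\qquad z^2=\tfrac12\rho_\beta x+O(x^2).
\]
Hence $e_\beta(z)=1+\frac{2\beta}{1-\beta^2}z^2+O(z^4)$. Also $\nu\sim z$ and $N\sim4z^2$, so $\lambda_\beta(z)\sim2\sqrt{\rho_\beta}\,z$. Integrating $(e_\beta(z)-1)/z$ gives the expansion, and the two limits of the ratio follow.\qed

\subsection{Proof of Corollary~\ref{cor:wells}}

For almost every $z$, the elasticity of $z\mapsto\int_0^1\lambda_\beta(z\phi)$ is the average of $e_\beta(z\phi)$ with weights $\lambda_\beta(z\phi)$. For $\beta>0$, \eqref{eq:order} shows that it exceeds the average of $e_0(z\phi)$ with the same weights. Both $e_0$ and $\lambda_\beta/\lambda_0$ are increasing. By Chebyshev's association inequality, this last average is at least the one with weights $\lambda_0(z\phi)$. All these averages lie in $(1,2)$. Integrating from $\log z_1$ to $\log z_2$ gives the inequalities for $R_0$ and $R_{\beta_1}$.

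Let $V_j=W_j\int_0^1\lambda(z_j\phi)$, the cost of climbing from minimum $j$ to the origin. By the proof of Theorem~\ref{thm:law}, $V_1/V_2\to W_1/(W_2R_\beta)$. So it suffices to show that the well with the larger $V_j$ is selected. Say $V_2<c<V_1$; the other case is symmetric.

Take $M$ large and $r'$ small. By Lemma~\ref{lem:drift}(ii), Lemma~\ref{lem:stay} applies with $U=(-M,M)$ and with $K$ an interval containing $\theta_0$ and all critical points. It also applies with $U=(-M,-r')$ and $K=\{-W_1\}$, which provides a radius $r$. Every point of $[-M,M]$ is joined to the $r$-neighborhood of $-W_1$ with action less than $(V_2+c)/2$. By Lemma~\ref{lem:hit} and the first application, the iterates enter this neighborhood before time $\lfloor e^{c/\alpha}\rfloor$ with probability tending to one. By the second, they are still in $(-M,-r')$ at that time.\qed

\section{Proofs in Section~\ref{sec:dim}}\label{app:dim}

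Put $\eta=\sigma\sqrt\rho+\delta$ and assume that it is small. For a gradient law $Q$ write $w=w(Q)$ and $H=\sigma^2h_\mu(Q)$. In this appendix constants do not depend on $\sigma,\beta_1,\beta_2,\delta$. Given a path from $\theta^*$ to $\Omega^c$ and a small $r>0$, stop it at its first visit to $\partial\Omega$. Its \emph{final part} is the portion after it last leaves the ball of radius $r$ around $\theta^*$. There $\|\nabla f\|_2\ge c_r$ for some $c_r>0$.

\subsection{Proof of Theorem~\ref{thm:dim}(a)}

Let $\cL_*(\mu,w)=\frac14|\mu|(|\mu|+\mu w)$ be the integrand of $\cA_*$. For $|w|\le1$ we have $\cL_*\ge\frac18(|\mu|+\mu w)^2$. By the Cauchy--Schwarz inequality, along any path with $\|\dot\gamma\|_\infty\le1$,
\begin{equation}\label{eq:Lstar}
\sum_i\cL_*(\partial_if,\dot\gamma_i)\ge\frac1{8d}\Big(\|\nabla f\|_1+\frac{d}{dt}f(\gamma)\Big)^2 .
\end{equation}

\paragraph{Lower bound.} By symmetry take $\mu\ge0$. With $m=su$,
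\begin{equation}\label{eq:sos}
4(m-\mu)^2=2\mu^2(1-u)+\mu^2(1-u^2)+2(m^2-s^2)+(s-\mu)^2(1+u)^2+s(s+2\mu)(1-u)^2 .
\end{equation}
Indeed, both sides are quadratic in $u$ and they agree at $u=0$ and $u=\pm1$. For AdaMomentum we have $\EE s^2=\EE m^2+\delta^2$ and $\EE u^2\le1$, whatever $\beta_2$ is. Taking expectations in \eqref{eq:sos} gives $\|m-\mu\|^2\ge2\cL_*(\mu,w)-\delta^2/2$. Lemma~\ref{lem:couple} gives $\|m-\mu\|\le\sqrt{2H}+\sigma\sqrt\rho$. So $\sqrt{2\cL_*}\le\sqrt{2H}+\eta$, and therefore
\[
\cL_*(\mu,w)\le(1+\eta)\,\sigma^2\cL(\mu,w)+\eta .
\]

Let $\gamma$ be the final part of a path of finite action, and let $\tau$ be its duration. Lemma~\ref{lem:balance} gives $\|\dot\gamma\|_\infty\le1$. The net change of $f$ along $\gamma$ is nonnegative, so \eqref{eq:Lstar} and Jensen's inequality give $\cA_*(\gamma)\ge c_r^2\tau/(8d)$. Hence
\[
(1+\eta)\,\sigma^2\cA(\gamma)\ge\cA_*(\gamma)-d\eta\tau\ge\big(1-8d^2\eta/c_r^2\big)\big(V_*-O(r)\big).
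\]
Let $\eta\to0$ and then $r\to0$.

\paragraph{Upper bound.} Under $P_\nu$ with $\nu>0$, both $\|m-\nu\|$ and $\|s-\nu\|$ are at most $\eta$. From $\nu(1-u)=(\nu-m)+u(s-\nu)$ and $\|u\|\le1$ we get $0\le1+w(P_\nu)\le2\eta/\nu$.

Take $\nu=\sqrt\eta$ and $0\le\mu\le G$. The law $P_{-\nu}$ has $w\in[1-2\nu,1]$ and $H=(\mu+\nu)^2/2$. The law $P_{\mu+\nu}$ has $w\in[-1,-1+2\nu]$ and $H=\nu^2/2$. Mixing them, and using symmetry for $\mu<0$, gives
\[
\sigma^2\cL\big(\mu,(1-2\nu)w\big)\le\cL_*(\mu,w)+O(\nu)\qquad(|w|\le1,\ |\mu|\le G).
\]
Run a nearly optimal path for $V_*$ at $1-2\nu$ times its speed. This shows $\limsup\sigma^2V\le V_*$.\qed

\subsection{Proof of Theorem~\ref{thm:dim}(b)}

Under $P_0$ we have $\|m\|=\sigma\sqrt\rho$ and $\Var v=2\sigma^4\rho_{\beta_2}\le2\sigma^4\rho$. Hence $\|s-\sigma\|\le\delta+\|v-\sigma^2\|/\sigma\le2\eta$. For general $Q$, take the coupling of Lemma~\ref{lem:couple} and subtract $\mu$ from $g'$. This shows that $\|m\|$ and $\|s-\sigma\|$ are at most $M:=\sqrt{2H}+|\mu|+2\eta$.

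Lemma~\ref{lem:balance} with $\psi=s^{-2}\mathbf 1\{s<\sigma/2\}$ gives
\[
\EE u^2\le4M^2/\sigma^2+\PP(s<\sigma/2)\le8M^2/\sigma^2 .
\]
Since $\EE g=\EE m=\EE[su]$, it follows that
\begin{equation}\label{eq:sgd}
|\sigma w+\EE g|=\big|\EE[u(s-\sigma)]\big|\le3M^2/\sigma .
\end{equation}

\paragraph{Lower bound.} Fix $p\in(0,2)$ and let $|\mu|\le G$. Using $|\EE g-\mu|\le\sqrt{2H}$ and \eqref{eq:sgd},
\[
p\mu(\sigma w+\mu)\le p|\mu|\sqrt{2H}+6GM^2/\sigma\le H+\tfrac12p^2\mu^2+C(H+1)/\sigma .
\]
Summing over coordinates along a path gives
\[
(1+C/\sigma)\,\sigma^2\sum_i\cL(\partial_if,\dot\gamma_i)\ge p\sigma\frac{d}{dt}f(\gamma)+p\big(1-\tfrac p2\big)\|\nabla f\|_2^2-Cd/\sigma .
\]
On the final part, the last two terms have a nonnegative sum once $\sigma$ is large. Thus $\liminf\sigma V\ge p(\Delta-O(r))$. Let $r\to0$ and $p\to2$.

\paragraph{Upper bound.} By \eqref{eq:sgd} with $\mu=-\nu$ and $H=0$, we have $\sigma w(P_{-\nu})=\nu+O(1/\sigma)$ for bounded $\nu$. The left side is continuous in $\nu$. Hence $\sigma^2\cL(\mu,x/\sigma)\le\frac12(\mu+x)^2+O(1/\sigma)$ for bounded $\mu$ and $x$.

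The gradient flow from a point of $\partial\Omega$ converges to $\theta^*$. Stop it at distance $r$ from $\theta^*$, reverse it, and precede it by a unit-speed segment from $\theta^*$. Along this path $\frac12\int\|\nabla f+\dot\gamma\|_2^2\,dt\le2\Delta+O(r)$. Slowing it by the factor $\sigma$ gives $\limsup\sigma V\le2\Delta+O(r)$.\qed

\subsection{Proof of Corollary~\ref{cor:dim}}

The rescaling multiplies squared gradients by $c^2$ and durations by $1/c$, which proves the first claim.

Put $x=f(\gamma)-f(\theta^*)$. By \eqref{eq:Lstar}, the integrand of $\cA_*$ is at least $\frac1{2d}\|\nabla f\|_1\max(\dot x,0)\ge\frac1{2d}\sqrt{2\kappa x}\,\dot x$. Integration gives the lower bound. Along a reversed gradient trajectory run at unit Euclidean speed, the integrand is at most $\frac12\|\nabla f\|_2^2\le\frac12\sqrt{2Lx}\,\dot x$. This gives the upper bound.

For the quadratic, $\cL_*(\mu,w)\ge\frac12\mu|\mu|w$ shows that reaching $\theta$ costs at least $\sum_i\kappa_i^2|\theta_i|^3/6$. Equality holds when each coordinate waits at zero and then moves at unit speed, with all coordinates arriving together. With $\Delta_i=\kappa_i\theta_i^2/2$, the cost is $\frac{\sqrt2}3\sum_i\sqrt{\kappa_i}\,\Delta_i^{3/2}$. Under the constraint $\sum_i\Delta_i=\Delta$ it is least when $\Delta_i$ is proportional to $1/\kappa_i$, which gives the formula.\qed

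\begin{thebibliography}{99}\small

\bibitem[Azizian et al.(2024)]{azizian} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. \emph{ICML}, 2024.

\bibitem[Bryc and Dembo(1997)]{bryc} W. Bryc and A. Dembo. Large deviations for quadratic functionals of Gaussian processes. \emph{J. Theoret. Probab.} 10, 1997.

\bibitem[Compagnoni et al.(2024)]{compagnoni} E. M. Compagnoni, T. Liu, R. Islamov, F. N. Proske, A. Orvieto and A. Lucchi. Adaptive methods through the lens of SDEs: theoretical insights on the role of noise. arXiv:2411.15958, 2024.

\bibitem[Deuschel and Stroock(1989)]{ds} J.-D. Deuschel and D. W. Stroock. \emph{Large Deviations}. Academic Press, 1989.

\bibitem[Dupuis(1988)]{dupuis} P. Dupuis. Large deviations analysis of some recursive algorithms with state dependent noise. \emph{Ann. Probab.} 16, 1988.

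\bibitem[Dupuis and Ellis(1997)]{de} P. Dupuis and R. S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem[Freidlin and Wentzell(2012)]{fw} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}, 3rd edition. Springer, 2012.

\bibitem[Hult et al.(2025)]{hult} H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu. A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529, 2025.

\bibitem[Kingma and Ba(2015)]{kingma} D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem[Li et al.(2025)]{li} X. Li, H. Wen and K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. arXiv:2511.02773, 2025.

\bibitem[Nystr\"om(2026)]{nystrom} K. Nystr\"om. Fokker--Planck analysis and invariant laws for a continuous-time stochastic model inspired by Adam. arXiv:2604.00840, 2026.

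\bibitem[Shi et al.(2026)]{shi} T. Shi, L. Chen, L. Jin and M. Zhou. Combining Adam and its inverse counterpart to enhance generalization of deep learning optimizers. arXiv:2603.07122, 2026.

\bibitem[Simsekli et al.(2019)]{simsekli} U. Simsekli, L. Sagun and M. Gurbuzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. \emph{ICML}, 2019.

\bibitem[Talagrand(1996)]{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem[Wang et al.(2021)]{wang} Y. Wang, Y. Kang, C. Qin, H. Wang, Y. Xu, Y. Zhang and Y. Fu. Rethinking Adam: a twofold exponential moving average approach. arXiv:2106.11514, 2021.

\bibitem[Xie and Li(2024)]{xieli} S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. \emph{ICML}, 2024.

\bibitem[Xie et al.(2022)]{xie} Z. Xie, X. Wang, H. Zhang, I. Sato and M. Sugiyama. Adaptive inertia: disentangling the effects of adaptive learning rate and momentum. \emph{ICML}, 2022.

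\bibitem[Zhou et al.(2020)]{zhou} P. Zhou, J. Feng, C. Ma, C. Xiong, S. Hoi and W. E. Towards theoretically understanding why SGD generalizes better than Adam in deep learning. \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
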